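\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\pr}{\mathbf{Pr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}

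\title{Learning \emph{General} Massart Halfspaces under the\\ Gaussian Distribution by Smoothing Twice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of learning an arbitrary halfspace on $\R^d$ to error $\opt+\eps$ from Gaussian examples with Massart noise of rate $\eta\le 1/2$. Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis gave two algorithms for this problem. We give short, self-contained proofs of both of their guarantees, in stronger forms:
\begin{itemize}
\item For $\eta=1/2$, we learn with $d^{O(\log(1/\eps))}$ samples in time $(d/\eps)^{O(\log(1/\eps))}$. The original running time had a factor of $2^{\poly(1/\eps)}$.
\item For constant $\eta<1/2$, if both sides of the target have mass at least $\gamma$, we learn in time $d^{O(\log(1/\gamma))}+\poly(d/\eps)$.
\end{itemize}
Both results follow from one observation. The smoothed labels are easy to learn, and thresholding them gives a nonnegative function supported on a translate of the target halfspace or its complement. A second smoothing of this function reveals a vector with constant correlation with the target.
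\end{abstract}

\section{Introduction}
This paper concerns learning a halfspace when the labels may be coin flips on an unknown part of the space. We begin with the model and what is known about it.

\subsection{Background}
A halfspace is a function $f(\x)=\sgn(\ell^*(\x))$, where $\ell^*(\x)=\w^*\cdot\x-t^*$ and $\w^*$ is a unit vector. It is \emph{homogeneous} if $t^*=0$. We also allow the two constant functions, the limits $t^*\to\pm\infty$, as hypotheses.

\begin{definition}[Massart Noise \cite{MN06}]
Let $\eta\in[0,1/2]$. A distribution $\D$ on $\R^d\times\{\pm1\}$ is a \emph{Gaussian $\eta$-Massart distribution} with target halfspace $f$ if $\x$ is standard normal and $\pr[y\ne f(\x)\mid\x]\le\eta$ for all $\x$. We write $\opt=\pr[f(\x)\ne y]$. The \emph{excess error} of a hypothesis $h$ is $\pr[h(\x)\ne y]-\opt$.
\end{definition}

For homogeneous targets and $\eta<1/2$, a line of work starting with \cite{ABHU15} reached excess error $\eps$ in time $\poly(d,1/\eps,1/(1-2\eta))$; see \cite{DKTZ20}. Without these two assumptions, one can use agnostic learning, which takes time $d^{\poly(1/\eps)}$ \cite{KKMS08}.

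Diakonikolas, Kane, Kontonis, Tzamos, and Zarifis \cite{DKKTZ22} showed that the exponent can be logarithmic. Their theorem on general halfspaces with \emph{general} noise, that is $\eta=1/2$, gives sample complexity $d^{O(\log(1/\eps))}$ and time $2^{\poly(1/\eps)}d^{O(\log(1/\eps))}$. They also gave a faster algorithm for constant $\eta<1/2$, and Statistical Query (SQ) lower bounds matching the exponent of $d$ in both regimes.

\subsection{Motivation}
The two algorithms of \cite{DKKTZ22} have separate and fairly long analyses. For $\eta=1/2$, the proof constructs a mean-zero sign-matching polynomial, deduces that some Chow tensor is informative, and extracts a subspace from the singular vectors of the flattened tensors. This gives updates with correlation $\poly(\eps)$, so $\poly(1/\eps)$ random updates must succeed in a row. For $\eta<1/2$, the proof builds polynomial certificates in three cases, finds them by semidefinite programming, and feeds them to online gradient descent.

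Later work builds on these arguments. The reliable learner of \cite{DRZ24} uses a similar random walk, and the tester-learner of \cite{DIKL26} calls the $\eta<1/2$ algorithm as a subroutine. We know of no simpler published proof of either theorem.

\begin{question}
Is there one elementary argument behind both algorithms?
\end{question}

\subsection{Our Results}
Throughout, $d\ge2$ and $\eps,\delta\in(0,1/2]$. Our main result is a short proof of the following theorem.

\begin{theorem}[General Halfspaces with General Massart Noise]\label{thm:general}
There is an algorithm that draws $N=d^{O(\log(1/\eps))}\log(1/\delta)$ samples from any Gaussian $1/2$-Massart distribution, runs in time $2^{O(\log^2(1/\eps))}\poly(N,d)$, and with probability at least $1-\delta$ outputs a halfspace with excess error at most $\eps$.
\end{theorem}

This is \cite[Theorems 1.9 and 5.1]{DKKTZ22}, with $2^{\poly(1/\eps)}$ improved to $2^{O(\log^2(1/\eps))}$. To our knowledge the improvement is new. For $\eps\ge1/\poly(d)$ and constant $\delta$, the running time is $d^{O(\log(1/\eps))}$, the order of their SQ lower bound. We do not revisit the lower bounds.

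The same key proposition, followed by a Perceptron argument, also gives their other algorithmic result \cite[Theorems 1.6 and 4.1]{DKKTZ22}.

\begin{theorem}[General Halfspaces with Bounded Massart Noise]\label{thm:bounded}
Let $\D$ be a Gaussian $\eta$-Massart distribution with $\beta=1-2\eta>0$, whose target takes each value with probability at least $\gamma$. There is an algorithm that, given $\beta$ and $\gamma$, draws
\[
N=\Big(d^{O(\log(1/(\beta\max\{\gamma,\eps\})))}+\poly(d/(\beta\eps))\Big)\log(1/\delta)
\]
samples, runs in time $\poly(N,d)$, and with probability at least $1-\delta$ outputs a halfspace with excess error at most $\eps$.
\end{theorem}

\subsection{Brief Overview of Techniques}
\paragraph{Smoothing Twice}
Let $g(\x)=\E[y\mid\x]$, let $U$ be the Gaussian noise operator with correlation $1/\sqrt2$, and let $R\approx\sqrt{\log(1/\eps)}$. Suppose that $|t^*|\le R$ and $\E|g|\ge\eps$. The Hermite expansion of $Ug$ decays geometrically, so $Ug$ can be learned to accuracy $\poly(\eps)$ in degree $O(\log(1/\eps))$. The positive and negative parts of $g$ are separated by a hyperplane, so smoothing cannot cancel them. After a possible change of sign, the set where $Ug$ exceeds a threshold $\poly(\eps)$ therefore has mass $\poly(\eps)$. This set extends at most $O(R)$ beyond the hyperplane.

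Now center a Gaussian at a random point, and let $\bc$ be the vector from its center to the centroid of this set under that Gaussian. With probability $\poly(\eps)$, the center is separated from the set by a gap $\Omega(R)$ along $\w^*$, while the set still has mass $\poly(\eps)$. The gap gives $\w^*\cdot\bc=\Omega(R)$, and the mass gives $\|\bc\|=O(R)$. Thus $\bc$ has \emph{constant} correlation with $\w^*$. This argument replaces the sign-matching polynomial and the tensors, as well as the polynomial certificates and the semidefinite program.

\paragraph{From a Direction to a Learner}
For $\eta=1/2$, we apply this argument inside a thin band orthogonal to the current guess. A successful update shrinks the sine of the angle to the target by a constant factor, so $O(\log(1/\eps))$ updates suffice. For $\eta<1/2$, one application gives two points near the origin on opposite sides of the target. These two points are all that the Perceptron needs.

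\paragraph{Relation to Earlier Techniques}
The outer random walk and the projection of a band onto $\w^\perp$ come from \cite{DKKTZ22}, which builds on \cite{DKKTZ20}. Lemma~\ref{lem:band} is a version of their band lemma, and Section~\ref{sec:bounded} follows their certificate viewpoint. Recentering the Gaussian also underlies the exponential-shift certificate of \cite{DKKTZ22}.

The closest precedent for Lemma~\ref{lem:centroid} is \cite{DKM24}, where the Chow vector of the labels smoothed around a point gives a warm start; see also \cite{DKKTZ24}. Those works use membership queries, whereas we query a function that we have learned. Models in which one-sided information is supplied by the data are studied in \cite{DRZ24,DIKM26}. Locating the separating hyperplane along a line appears in \cite{DKLZ24}, and Perceptron updates by averages appear in \cite{BFKV98}. We also use the low-degree algorithm \cite{LMN93,KOS08} and the level-one inequality \cite{Tal96,OD14}, and include their short proofs.

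\subsection{Organization}
Section~\ref{sec:prelims} collects standard facts. Section~\ref{sec:direction} proves the key proposition. Sections~\ref{sec:general} and~\ref{sec:bounded} prove Theorems~\ref{thm:general} and~\ref{thm:bounded}, respectively, and are independent of each other.

\section{Preliminaries}\label{sec:prelims}
\paragraph{Basic Notation}
Inside expectations, $\x$ and $\z$ are independent standard normal vectors and $z$ is a standard normal scalar. We write $\|\bv\|$ for the Euclidean norm and $\|F\|_2=\E[F(\x)^2]^{1/2}$. Running times count arithmetic operations and random draws. We make no attempt to optimize constants.

For a Gaussian $\eta$-Massart distribution, $g(\x)=\E[y\mid\x]$ satisfies $g\ell^*\ge0$ and $1-2\eta\le|g|\le1$. The excess error of $h$ equals $\E[|g|\,\ind\{h\ne f\}]$.

\paragraph{Gaussian Estimates}
An interval has Gaussian mass at most half its length, and $\pr[z\ge s]\le e^{-s^2/2}/2$ for $s\ge0$. By Cauchy--Schwarz in each direction, $\|\E[\z\,G(\z)]\|\le\|G\|_2$ for every $G$.

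\begin{fact}\label{fact:gauss}
Let $F:\R^n\to[0,1]$ have mean $p>0$.
\begin{enumerate}
\item[(a)] (Shifts) $\E[F(\x+\ba)]\ge p^2e^{-\|\ba\|^2}$ for all $\ba\in\R^n$. In particular, $\pr[z\ge s]\ge e^{-s^2}/4$.
\item[(b)] (Level-one inequality) $\|\E[\x F(\x)]\|\le p\sqrt{2\ln(1/p)}$.
\end{enumerate}
\end{fact}
\begin{proof}
For (a), apply Cauchy--Schwarz to $p=\E[F(\x+\ba)e^{-\ba\cdot\x-\|\ba\|^2/2}]$ and use $F^2\le F$. For (b), let $\ba=\E[\x F(\x)]/p$. Jensen's inequality for the density $F/p$ gives $e^{\|\ba\|^2}\le\E[F(\x)e^{\ba\cdot\x}]/p\le e^{\|\ba\|^2/2}/p$.
\end{proof}

\paragraph{Smoothing}
Define $UF(\x)=\E_{\z}[F((\x+\z)/\sqrt2)]$. The operator $U$ multiplies each Hermite polynomial of degree $j$ by $2^{-j/2}$ \cite[Chapter 11]{OD14}. In particular, it is self-adjoint and does not increase $\|\cdot\|_2$.

\begin{fact}[Low-Degree Algorithm]\label{fact:learn}
Let $(\x,y)\in\R^n\times\{\pm1\}$ have standard normal $\x$-marginal, where $n\le d$, and let $g(\x)=\E[y\mid\x]$. For $\kappa\in(0,1/2]$, from $d^{O(\log(1/\kappa))}\log(1/\delta)$ samples one can compute, deterministically and in time polynomial in their number, a polynomial $P$ of degree $O(\log(1/\kappa))$ such that $\|P-Ug\|_2\le\kappa$ with probability at least $1-\delta$.
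\end{fact}
\begin{proof}
Since $\|g\|_2\le1$, the part of $Ug$ above degree $k=\lceil2\log_2(2/\kappa)\rceil$ has norm at most $\kappa/2$. At most $(d+1)^k$ orthonormal Hermite polynomials $H$ have degree at most $k$. The coefficient of $H$ in $Ug$ is the mean of $2^{-\deg(H)/2}yH(\x)$, which has variance at most $1$. Estimate each coefficient to within $(\kappa/2)(d+1)^{-k/2}$ by a median of means.
\end{proof}

\section{Finding a Correlated Direction}\label{sec:direction}
This section contains the main idea. Given $R\ge2$, we set
\begin{equation}\label{eq:params}
\tau=e^{-32R^2},\qquad\lambda=e^{-1000R^2},\qquad\kappa=\lambda^2.
\end{equation}

\begin{proposition}[Constant Correlation]\label{prop:direction}
Let $g:\R^n\to[-1,1]$, a unit vector $\bu$, and $b\in\R$ satisfy
\begin{equation}\label{eq:hyp}
g(\x)(\bu\cdot\x-b)\ge0\ \text{ for all }\x,\qquad|b|\le R,\qquad\E|g|\ge e^{-R^2}.
\end{equation}
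If $\|P-Ug\|_2\le\kappa$, then with probability at least $\lambda/4$, Algorithm~1 returns a unit vector $\bv$ with $\bu\cdot\bv\ge1/100$.
\end{proposition}

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 1: Finding a Correlated Direction}\\
\textbf{Input:} $R\ge2$ and a polynomial $P$ on $\R^n$.
\begin{enumerate}
\item Pick a uniform sign $\sigma$, and let $\widehat F=\min\{1,(\sigma P-\tau)_+\}$.
\item Draw independent standard normal $\x,\z_1,\dots,\z_m$, where $m=\lceil n/\kappa^2\rceil$.
\item Compute $\widehat\bc=\frac1m\sum_{j}\z_j\,\widehat F\big((\x+\z_j)/\sqrt2\big)$.
\item Return $\sigma\widehat\bc/\|\widehat\bc\|$ (or any unit vector, if $\widehat\bc=\mathbf 0$).
\end{enumerate}}}
\end{center}

\subsection{The First Smoothing: A One-Sided Function}
\begin{lemma}\label{lem:onesided}
Assume \eqref{eq:hyp}. For some sign $\sigma$, the function $F=(\sigma Ug-\tau)_+$ has mean at least $\tau$ and vanishes whenever $\sigma\bu\cdot\x\le-10R$.
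\end{lemma}
\begin{proof}
Move the origin to the hyperplane by setting $g_0(\x)=g(\x+b\bu)$. By Fact~\ref{fact:gauss}(a), $a:=\E|g_0|\ge e^{-3R^2}$. Since $g_0(\x)(\bu\cdot\x)\ge0$ and $\pr[|\bu\cdot\x|\le a/2]\le a/2$,
\[
\|Ug_0\|_2\ \ge\ \E[(\bu\cdot\x)\,Ug_0(\x)]\ =\ \frac1{\sqrt2}\E\big[|\bu\cdot\x|\,|g_0(\x)|\big]\ \ge\ \frac{a^2}{4\sqrt2}.
\]
Hence $\E[(Ug_0)^2]\ge e^{-13R^2}$. To move the origin back, note that $Ug(\x)=Ug_0(\x-\sqrt2b\bu)$. Fact~\ref{fact:gauss}(a), applied to $(Ug_0)^2$, gives
\[
\E|Ug|\ \ge\ \E[(Ug)^2]\ \ge\ e^{-28R^2}\ \ge\ 4\tau.
\]
So $\E[(\sigma Ug)_+]\ge2\tau$ for some $\sigma$, and then $\E F\ge\tau$.

Finally, $\sigma g(\x)\le\ind\{\sigma\bu\cdot\x\ge-R\}$. If $\sigma\bu\cdot\x\le-10R$, this gives $\sigma Ug(\x)\le\pr[z\ge(10-\sqrt2)R]\le\tau$, so $F(\x)=0$.
\end{proof}

\subsection{The Second Smoothing: A Local Centroid}
\begin{lemma}\label{lem:centroid}
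Let $\bu$ be a unit vector. Let $F:\R^n\to[0,1]$ have mean at least $\tau$ and vanish whenever $\bu\cdot\x\le-10R$. Put $\bc(\x)=\E_{\z}[\z\,F((\x+\z)/\sqrt2)]$. With probability at least $\lambda$ over $\x$,
\[
\bu\cdot\bc(\x)\ \ge\ \max\{\lambda,\ \|\bc(\x)\|/45\}.
\]
\end{lemma}
\begin{proof}
Let $A=\{\x:\bu\cdot\x\le-16R\}$. Suppose that $\x\in A$ and $p:=UF(\x)\ge\lambda$. Then $F((\x+\z)/\sqrt2)>0$ forces $\bu\cdot\z\ge(16-10\sqrt2)R\ge R$, so $\bu\cdot\bc(\x)\ge Rp$. On the other hand, Fact~\ref{fact:gauss}(b) gives $\|\bc(\x)\|\le p\sqrt{2\ln(1/\lambda)}\le45Rp$. Thus every such $\x$ satisfies the conclusion.

It remains to bound the mass of these points. If $\bu\cdot\x\le8R$, then $U\ind_A(\x)\ge\pr[z\ge31R]$, since $16\sqrt2+8\le31$. Also, $\pr[\bu\cdot\x>8R]\le\tau/2$. Therefore
\[
\E[\ind_A\,UF]\ =\ \E[F\,U\ind_A]\ \ge\ \frac\tau2\cdot\frac{e^{-961R^2}}4\ \ge\ 2\lambda.
\]
Since $UF\le1$, it follows that $\pr[\x\in A\text{ and }UF(\x)\ge\lambda]\ge\lambda$.
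\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:direction}]
With probability $1/2$, the algorithm picks the sign $\sigma$ of Lemma~\ref{lem:onesided}; condition on this. Let $F$ be the function of that lemma, and apply Lemma~\ref{lem:centroid} to $F$ and $\sigma\bu$. Clipping to $[0,1]$ is $1$-Lipschitz, so $\|\widehat F-F\|_2\le\kappa$. Given $\x$, the estimate $\widehat\bc$ of $\bc(\x)$ has total variance at most $n/m$ and squared bias at most $U[(\widehat F-F)^2](\x)$. Averaging over $\x$ gives $\E\|\widehat\bc-\bc(\x)\|^2\le2\kappa^2$. By Markov's inequality,
\[
\pr\big[\|\widehat\bc-\bc(\x)\|>\lambda/100\big]\le2\cdot10^4\lambda^2\le\lambda/2.
\]
So with probability at least $\lambda/2$, the conclusion of Lemma~\ref{lem:centroid} holds and $\|\widehat\bc-\bc(\x)\|\le\lambda/100\le\|\bc(\x)\|/100$. In that case $\sigma\bu\cdot\widehat\bc/\|\widehat\bc\|\ge(1/45-1/100)/1.01\ge1/100$.
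\end{proof}

\section{Learning with General Massart Noise}\label{sec:general}
In this section we prove Theorem~\ref{thm:general}. Let $R=\sqrt{2\ln(4/\eps)}\ge2$, so that the parameters in \eqref{eq:params} are all $\eps^{O(1)}$. Divide $[-R,R]$ into $J=\lceil16R^2/(\kappa^2\eps)\rceil$ equal intervals. Each has Gaussian mass at least $\eps^{O(1)}$.

For a unit vector $\w$, write
\[
\w^*=(\w^*\cdot\w)\,\w+\Delta\bu,
\]
where $\bu\perp\w$ is a unit vector and $\Delta=\Delta(\w)\in[0,1]$ is the distance from $\w^*$ to the line $\R\w$. Call $\w$ \emph{good} if $f_{\w}(\x)=\sgn((\w^*\cdot\w)(\w\cdot\x)-t^*)$ has excess error at most $\eps$. We will find a good vector and fit the threshold at the end.

\subsection{Restricting to a Band}
Conditioned on $\w\cdot\x\in I$, the projection $\x^\perp$ of $\x$ onto $\w^\perp$ is still standard normal. Let $g_I(\x^\perp)=\E[y\mid\x^\perp,\ \w\cdot\x\in I]$.

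\begin{lemma}\label{lem:band}
If $\w$ is not good, then $\Delta\ge\eps/(2R)$. Moreover, for one of the $J$ intervals $I$, there is a function $g':\w^\perp\to[-1,1]$ with $\|g_I-g'\|_2\le\kappa/2$ that satisfies \eqref{eq:hyp} for the vector $\bu$ and some $b$.
\end{lemma}
\begin{proof}
We have $\Delta>0$, since otherwise $f_{\w}=f$. Put $s=\w\cdot\x$, $z=\bu\cdot\x$, and $b(s)=(t^*-(\w^*\cdot\w)s)/\Delta$. Then $\ell^*(\x)=\Delta(z-b(s))$ and $f_{\w}(\x)=\sgn(-b(s))$. Where $f_{\w}\ne f$, the number $b(s)$ lies between $0$ and $z$, so $|\ell^*(\x)|\le\Delta|z|$ and $|b(s)|\le|z|$. Now $\E[|g|\,\ind\{f_{\w}\ne f\}]>\eps$, while $\pr[\max\{|s|,|z|\}>R]\le\eps/2$. Hence
\[
\pr\big[|\ell^*(\x)|\le\Delta R\big]\ge\eps/2
\qquad\text{and}\qquad
\E\big[|g|\,\ind\{|s|\le R,\ |b(s)|\le R\}\big]\ge\eps/2.
\]
The first inequality gives $\Delta R\ge\eps/2$. By the second, some interval $I$ has $\E[|g|\mid s\in I]\ge\eps/2$ and contains a point $s_0$ with $|b(s_0)|\le R$.

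Let $b=b(s_0)$ and $\xi=\kappa^2/4$. For $s\in I$ we have $|b(s)-b|\le2R/(J\Delta)\le\xi$. So if $|z-b|>\xi$, then $g(\x)(z-b)\ge0$ for every $s\in I$, and averaging over $s$ causes no cancellation. Thus $g'=g_I\,\ind\{|z-b|>\xi\}$ has the required sign. Since $\pr[|z-b|\le\xi]\le\xi$, we also get $\E|g'|\ge\eps/2-\xi\ge e^{-R^2}$ and $\|g_I-g'\|_2^2\le\xi$.
\end{proof}

\subsection{The Random Walk}
Let $T=O(\log(1/\eps))$ satisfy $(1-10^{-5})^T<\eps/(2R)$.

\begin{center}
\fbox{\parbox{0.93\linewidth}{
\textbf{Algorithm 2: One Random Walk}\\
\textbf{Input:} Independent batches $S_1,\dots,S_T$ of samples from $\D$.\\
Start at $\w=\mathbf e_1$. For $i=1,\dots,T$:
\begin{enumerate}
\item Pick one of the $J$ intervals $I$ uniformly at random.
\item Apply Fact~\ref{fact:learn}, with accuracy $\kappa/2$, to the pairs $(\x^\perp,y)$ from $S_i$ with $\w\cdot\x\in I$. Call the result $P$ (set $P=0$ if there are too few pairs).
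\item Run Algorithm~1 on $P$ to get a unit vector $\bv\in\w^\perp$.
\item Replace $\w$ by a uniformly random unit vector in $\mathrm{span}(\w,\bv)$.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $P$ \emph{accurate} if $\|P-Ug_I\|_2\le\kappa/2$. Fix the batches for now, and consider a step from a vector $\w$ that is not good. With probability at least $1/J$, it picks the interval of Lemma~\ref{lem:band}. If $P$ is then accurate, we have $\|P-Ug'\|_2\le\kappa$, and Proposition~\ref{prop:direction} gives $\bu\cdot\bv\ge1/100$ with probability at least $\lambda/4$. In that case the distance from $\w^*$ to $\mathrm{span}(\w,\bv)$ is
\[
\Delta\sqrt{1-(\bu\cdot\bv)^2}\ \le\ (1-5\cdot10^{-5})\,\Delta.
\]
With probability $\Omega(\Delta)=\Omega(\eps/R)$, a random line through the origin in this plane passes within $4\cdot10^{-5}\Delta$ of the projection of $\w^*$. Altogether, with probability at least $q=\eps^{O(1)}$, the step either computes an inaccurate $P$ or multiplies $\Delta$ by at most $1-10^{-5}$. After $T$ such contractions $\Delta<\eps/(2R)$, so $\w$ is good by Lemma~\ref{lem:band}. Therefore a walk visits a good vector or computes an inaccurate $P$ with probability at least $q^T$.

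Run $M=\lceil q^{-T}\ln(3/\delta)\rceil=2^{O(\log^2(1/\eps))}\log(1/\delta)$ walks, with independent coins and the \emph{same} batches. Whatever the batches are, with probability at least $1-\delta/3$ some walk visits a good vector or computes an inaccurate $P$.

Now let the batches be random. In step $i$ of any walk, the pair $(\w,I)$ is independent of $S_i$, and the band has mass at least $\eps^{O(1)}$. By a Chernoff bound and Fact~\ref{fact:learn}, batches of size
\[
d^{O(\log(1/\eps))}\log(MT/\delta)=d^{O(\log(1/\eps))}\log(1/\delta)
\]
make each of the $MT$ polynomials accurate except with probability $\delta/(3MT)$. So a good vector is visited with probability at least $1-2\delta/3$.

Finally, draw $O(\log(MT/\delta)/\eps^2)$ fresh samples. Among the halfspaces that depend only on $\w\cdot\x$ for some visited $\w$, output one with the least empirical error; it can be found by sorting along each $\w$. For each $\w$ these halfspaces have VC dimension $2$. By uniform convergence and a union bound, all their empirical errors are within $\eps$ of the true errors with probability at least $1-\delta/3$. The output then has excess error at most $3\eps$. The total time is $M\cdot\poly(N,d)$, and rescaling $\eps$ proves the theorem.
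\end{proof}

\section{Learning with Bounded Massart Noise}\label{sec:bounded}
In this section we prove Theorem~\ref{thm:bounded}. If one side of the target has mass below $\eps$, a constant hypothesis suffices. We will include both constants among our candidates, so we may replace $\gamma$ by $\max\{\gamma,\eps\}$. Let $R=\sqrt{2\ln(4/(\beta\gamma))}\ge2$. Then $|t^*|\le R$ and $\E|g|\ge\beta\ge e^{-R^2}$, so \eqref{eq:hyp} holds with $\bu=\w^*$ and $b=t^*$. It remains to show that one correlated direction is enough.

\begin{lemma}[Perceptron from a Warm Start]\label{lem:perceptron}
There is an algorithm that takes a unit vector $\bv$, uses $\poly(d/(\beta\gamma\eps))$ samples and time, and outputs a list of halfspaces. If $\w^*\cdot\bv\ge1/100$, then with probability at least $9/10$ some $h$ in the list has $\pr[h\ne f]\le\eps$.
\end{lemma}
\begin{proof}
Set $K=200R$, $\mu=\beta\eps^2/8$, $T=\lceil6K^4/\mu^2\rceil$, and $\rho=1/T$. Identify an affine function $\ell$ with its coefficient vector, so that $\ell(\x)=\langle\ell,(\x,1)\rangle$. Start at $\ell=0$ and perform $T$ updates $\ell\gets\ell+\ba$, where $\ba$ is chosen as follows.
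\begin{enumerate}
\item[(i)] If $\sigma\ell(\sigma K\bv)\le0$ for some sign $\sigma$, take $\ba=(K\bv,\sigma)$.
\item[(ii)] Otherwise $\ell$ changes sign between $-K\bv$ and $K\bv$. So it is a positive multiple of $\w\cdot\x-t$, with $\|\w\|=1$ and $|t|\le K$. Add $\pm\sgn(\ell)$ to the list. Let $B=\{\x:|\w\cdot\x-t|\le\rho\}$, and let $\ba$ be an estimate of $\E[y\,(\x,1)\mid\x\in B]$ with Euclidean error at most $\rho$.
\end{enumerate}
The band $B$ has mass at least $\rho e^{-O(R^2)}$. So $\poly(d/(\beta\gamma\eps))$ fresh samples per update make all estimates valid with probability at least $9/10$. Assume that they are. In both cases
\begin{equation}\label{eq:perceptron}
\|\ba\|\le2K\qquad\text{and}\qquad\langle\ba,\ell\rangle\le2\rho\|\ell\|.
\end{equation}
In case (ii), this uses that $\|\E[y\x^\perp\mid\x\in B]\|\le1$ and that $|\ell(\x)|\le\rho\|\ell\|$ on $B$.

Suppose that $\w^*\cdot\bv\ge1/100$ but every listed $h$ has $\pr[h\ne f]>\eps$. We claim that every update has $\langle\ba,\ell^*\rangle\ge\mu$. In case (i), $\langle\ba,\ell^*\rangle\ge K/100-R\ge\mu$. In case (ii), write $\ell^*(\x)=(\w^*\cdot\w)(\w\cdot\x-t)+r(\x^\perp)$. One of $\pm\sgn(\ell)$ agrees with $f$ almost everywhere on $\{|\ell^*|>|r|\}$. Hence
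\[
\eps<\pr[|\ell^*|\le|r|]\le\pr[|\ell^*|\le\eps/2]+\pr[|r|\ge\eps/2]\le\eps/2+2\E|r|/\eps,
\]
so $\E|r|\ge\eps^2/4$. Since $r(\x^\perp)$ is independent of the event $\x\in B$,
\[
\langle\ba,\ell^*\rangle\ge\beta\E\big[|\ell^*|\mid\x\in B\big]-\rho\ge\beta\E|r|-2\rho\ge\mu.
\]

We finish with Novikoff's argument \cite{Nov62}. By \eqref{eq:perceptron}, $\|\ell\|\le2KT$ throughout, and so each update increases $\|\ell\|^2$ by at most $8K+4K^2\le5K^2$. Since $\|\ell^*\|\le K$, the final $\ell$ satisfies $T\mu\le\langle\ell,\ell^*\rangle\le K^2\sqrt{5T}$. This contradicts the choice of $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
By Fact~\ref{fact:learn}, $d^{O(\log(1/(\beta\gamma)))}$ samples give a polynomial $P$ with $\|P-Ug\|_2\le\kappa$, with probability at least $9/10$. Run Algorithm~1 on $P$ a total of $\lceil12/\lambda\rceil=\poly(1/(\beta\gamma))$ times. By Proposition~\ref{prop:direction}, some output has $\w^*\cdot\bv\ge1/100$ with probability at least $9/10$. Apply Lemma~\ref{lem:perceptron} to every output. With overall probability at least $7/10$, some listed halfspace has excess error at most $\eps$.

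Repeat all of this $O(\log(1/\delta))$ times, add the two constants, and select the candidate with the least error on a fresh sample. By Hoeffding's inequality, $\poly(d/(\beta\gamma\eps))\log(1/\delta)$ samples give excess error at most $3\eps$ with probability at least $1-\delta$. Since $\gamma\ge\eps$, rescaling $\eps$ gives the stated bounds.
\end{proof}

\end{document}
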